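# The Price of Unknown Strong Convexity for Distributed Bandit Convex Optimization under Slater's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For distributed bandit convex optimization with time-varying constraints under Slater's condition, logarithmic bounds on network regret and cumulative constraint violation are available when the strong convexity parameter $\mu$ is known, and only polynomial bounds when it is not. This paper determines what not knowing $\mu$ costs. Suppose that one algorithm must have regret of order $R(\mu)$ on $\mu$-strongly convex losses for every $\mu\in[0,1]$. We show that, in sufficiently high dimension $p$, the optimal violation over $T$ iterations is of order
$$\kappa\sum_{t=1}^T\ \sup_{\mu\in[0,1]}\frac1{R(\mu)+\mu t},$$
where $\kappa=p$ for two-point feedback and $\kappa=1$ for first-order feedback. The upper bound holds in every dimension. The lower bound holds for randomized algorithms, on losses that are $1$-strongly convex. Thus regret adapts to the actual curvature, whereas violation is governed by the smallest curvature that the algorithm must be prepared for. In particular, without knowing $\mu$, one can have $\mathcal O(\kappa\log(T)/\mu)$ regret and $\mathcal O(\kappa\,\omega(T)\log T)$ violation for any $\omega(T)\to\infty$, and the factor $\omega(T)$ cannot be removed uniformly in the dimension.

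## I. INTRODUCTION

In bandit convex optimization, a learner repeatedly picks a point of a convex set in $\mathbb R^p$ and then sees a few values of a convex loss [2]. With two values per iteration, the regret against the best fixed point is $\mathcal O(\sqrt{pT})$ for convex losses and logarithmic in $T$ for strongly convex losses [3], [4]. The standard stepsize for the second bound uses the strong convexity parameter $\mu$. For regret this knowledge is inessential, since universal algorithms adapt to unknown curvature [5], [6].

Long term constraints were introduced in [7]. Cumulative constraint violation, in which feasible iterations do not offset infeasible ones, was introduced in [8]. For time-varying constraints, the authors of [9] obtain $\mathcal O(\sqrt T)$ regret with $\mathcal O(\sqrt T\log T)$ violation for convex losses, and $\mathcal O(\log T)$ regret with $\mathcal O(\sqrt{T\log T})$ violation for strongly convex losses; see also [13]. They also prove a $\sqrt T$ lower bound for convex losses in high dimension. Smaller, dimension-dependent violation bounds appear in [10]–[12]. For strongly convex losses and fixed $p$, the authors of [12] obtain logarithmic regret and violation, together with an $\Omega((\log T)^{(p-1)/(p+1)}/\log\log T)$ lower bound on violation. The logarithmic guarantees in these works use $\mu$.

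In the distributed setting, the authors of [14] show that Slater's condition reduces network cumulative constraint violation. The authors of [1] extend this to two-point feedback and distinguish two cases. When $\mu$ is known, both metrics are $\mathcal O(\log T)$ [1, Theorem 4]. When $\mu$ is unknown, both are $\mathcal O(T^{1-c})$ for a chosen $c\in(0,1)$ [1, Theorem 3].

This raises the question studied here: *can constraint violation, like regret, adapt to an unknown strong convexity parameter?* We are not aware of earlier work on it. The contributions are as follows.

- We prescribe a regret target $R(\mu)$ for each $\mu$. Theorems 1 and 2 give distributed algorithms with the violation bound displayed in the abstract, and the algorithm of Theorem 2 meets all regret targets at once. For unknown $\mu$, this improves the polynomial bounds of [1] to logarithmic regret and almost logarithmic violation. For known $\mu$, it reduces the dimension factor in [1] from at least $p^2$ to $p$.
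- Theorem 3 gives a matching high-dimensional lower bound for every such family of targets. It holds on $1$-strongly convex instances. For example, a first-order algorithm with $\mathcal O(\sqrt T)$ regret on convex losses has $\Omega(\sqrt T)$ violation on $1$-strongly convex losses, although $\mathcal O(\log T)$ is attainable when $\mu=1$ is announced.

**TABLE I.** Results for $\mu$-strongly convex losses. In the first five rows, constants may depend on $p$ and $\mu$. The lower bounds in the last two rows require the conditions in Section IV.

| Reference | Feedback | Slater | Knowledge of $\mu$ | Regret | Violation |
|---|---|---|---|---|---|
| [9] | First-order | No | Known | $\mathcal O(\log T)$ | $\mathcal O(\sqrt{T\log T})$ |
| [12] | First-order | No | Known | $\mathcal O(\log T)$ | $\mathcal O(\log T)$ |
| [14] | First-order | Yes | Known | $\mathcal O(\log T)$ | $\mathcal O(\log T)$ |
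| [1] | Two-point | Yes | Known | $\mathcal O(\log T)$ | $\mathcal O(\log T)$ |
| [1] | Two-point | Yes | Unknown | $\mathcal O(T^{1-c})$ | $\mathcal O(T^{1-c})$ |
| This paper | Both | Yes | Unknown | $\mathcal O(\frac\kappa\mu\log T)$ | $\mathcal O(\kappa\omega(T)\log T)$, with $\omega\to\infty$ necessary |
| This paper | Both | Yes | $\mu\ge\mu_0$ | $\mathcal O(\frac\kappa\mu\log T)$ | $\Theta(\frac\kappa{\mu_0}\log(1+\mu_0\sqrt{T/\kappa}))$ |

Section II formulates the problem. Section III presents the algorithms and the theorems. Section IV works out examples, and Section V concludes. The proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb B^p$ is the unit ball, and $[n]=\{1,\dots,n\}$. $\mathcal P_{\mathbb K}$ is the projection onto $\mathbb K$, and $[\cdot]_+$ is the componentwise positive part. $\mathbf 1$ is the all-ones vector, and $1_{\mathcal A}$ is the indicator of an event $\mathcal A$. Logarithms are natural.

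## II. PROBLEM FORMULATION

There are $n$ agents and a known horizon $T\ge2$. An *instance* consists of losses $f_{i,t}:\mathbb X\to\mathbb R$ and constraints $g_{i,t}:\mathbb X\to\mathbb R^{m_i}$ for $i\in[n]$ and $t\in[T]$, fixed in advance. At iteration $t$, the agents communicate over a directed graph $\mathcal G_t$. Agent $i$ then chooses $x_{i,t}\in\mathbb X$ and receives feedback on $f_{i,t}$ and $g_{i,t}$.

Let $f_t=\frac1n\sum_if_{i,t}$, let $g_t$ be the concatenation of the $g_{i,t}$, and let $\mathcal X_T=\{x\in\mathbb X:g_t(x)\le0\ \forall t\in[T]\}$. As in [1], the metrics are
$$\text{Net-Reg}=\frac1n\sum_{i,t}f_t(x_{i,t})-\min_{x\in\mathcal X_T}\sum_tf_t(x),\qquad \text{Net-CCV}=\frac1n\sum_{i,t}\|[g_t(x_{i,t})]_+\|.$$

**Assumption 1.** $\mathbb X\subset\mathbb R^p$ is closed and convex, contains $r\mathbb B^p$ for some $r>0$, and has diameter at most $D$.

**Assumption 2.** Each $\mathcal G_t$ has a doubly stochastic mixing matrix $W_t$. Its entries are at least $\underline w>0$ on the diagonal and on the edges, and zero elsewhere. The union of any $B$ consecutive graphs is strongly connected.

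**Assumption 3.** The losses and the components of the constraints are convex. The functions $f_{i,t}$ and $g_{i,t}$ are $G_1$- and $G_2$-Lipschitz, respectively, and have subgradients with $\|\partial f_{i,t}\|\le G_1$ and $\|\partial g_{i,t}\|\le G_2$.

**Assumption 4** (Slater's condition). Some $x_s\in\mathbb X$ satisfies $g_t(x_s)\le-\varsigma\mathbf 1$ for all $t$, where $\varsigma>0$.

For $\mu\in[0,1]$, let $\mathcal C(\mu)$ be the class of instances that satisfy Assumptions 3 and 4 and whose local losses are $\mu$-strongly convex. These classes shrink as $\mu$ grows, and $\mathcal C(0)$ is the convex case.

We consider two feedback models.

- **Two-point feedback** ($\kappa=p$). Agent $i$ obtains two values of $f_{i,t}$ and two values of $g_{i,t}$, at points of $\mathbb X$ that it chooses.
- **First-order feedback** ($\kappa=1$). Agent $i$ obtains the value and a subgradient of $f_{i,t}$ at $x_{i,t}$. The function $g_{i,t}$ is disclosed to it at the end of the iteration.

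We assume $T\ge\kappa$. The usual regret rates for known $\mu$ are interpolated by
$$R_*(\mu)=\frac\kappa\mu\log\Big(1+\mu\sqrt{T/\kappa}\Big),\qquad R_*(0)=\sqrt{\kappa T}.$$
A *regret profile* is a nonincreasing function $R:[0,1]\to(0,\infty]$ with $R\ge R_*$ and $R(1)<T$. The value $\infty$ means that nothing is required on that class. Define
$$\alpha(s)=\sup_{\mu\in[0,1]}\frac1{R(\mu)+\mu s},\qquad \Lambda=\sum_{t=1}^T\alpha(t).\tag{1}$$
Since $R_*(\mu)\ge\frac12\min\{\kappa/\mu,\sqrt{\kappa T}\}$ and $R(1)<T$, we have
$$\frac1{2T}\le\alpha(s)\le\min\Big\{\frac2\kappa,\frac2{\sqrt{\kappa s}}\Big\}\quad(0<s\le T),\qquad \frac12\le\Lambda\le4\sqrt{T/\kappa}.\tag{2}$$

From now on, constants in $\mathcal O(\cdot)$ depend only on $n,B,\underline w,D,G_1,G_2,\varsigma$. They do not depend on $p,T,\mu$ or $R$.

## III. DISTRIBUTED ALGORITHMS AND THEIR OPTIMALITY

### A. Algorithm Description

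Set
$$h_{i,t}=\|[g_{i,t}]_+\|,\quad H_{i,t}=\tfrac12h_{i,t}^2,\quad \gamma=\frac1{4\kappa G_2^2},\quad \xi=T^{-3},\quad \mathbb X'=(1-\xi)\mathbb X.$$
Let $u_{i,t}$ be independent uniform unit vectors. With two-point feedback, set $\delta=r\xi$ and use the symmetric estimator analyzed in [4]:
$$\hat\nabla F(w)=\frac p{2\delta}\big(F(w+\delta u_{i,t})-F(w-\delta u_{i,t})\big)u_{i,t},\qquad F\in\{f_{i,t},H_{i,t}\}.$$
With first-order feedback, set $\delta=0$, $\hat\nabla f_{i,t}=\partial f_{i,t}$ and $\hat\nabla H_{i,t}=\partial g_{i,t}\,[g_{i,t}]_+$.

Algorithm 1 is the method of [1], [14] with this estimator and the stepsize (1).

> **Algorithm 1** (consensus with the profile stepsize)
>
> Initialize $z_{i,1}=0$. At iteration $t$, each agent $i$ does the following.
> 1. Compute $w_{i,t}=\sum_j[W_t]_{ij}z_{j,t}$ and choose $x_{i,t}=w_{i,t}+\delta u_{i,t}$.
> 2. Update $z_{i,t+1}=\mathcal P_{\mathbb X'}\big(w_{i,t}-\alpha(t)\hat\nabla f_{i,t}(w_{i,t})-\gamma\hat\nabla H_{i,t}(w_{i,t})\big)$.

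A single stepsize adds a term $\kappa\Lambda$ to the regret bound. To remove it, we combine several stepsizes, using surrogate losses as in [5], [6] and the multiplicative weights of [15]. Let $\nu_k=2^{-k}$ and $R_k=R(\nu_k)$, and let $K$ be the largest integer $k\ge0$ with $R_k<\nu_kT$. For $0\le k\le K$, set
$$\alpha_{k,s}=\frac1{R_k+\nu_ks/2},\qquad \eta_k=\frac{\nu_k}{\kappa\max\{2G_1D,\,8G_1^2\}}.$$

Divide time into blocks of $L=nB$ iterations. By Assumption 2, data relayed throughout one block reach every agent. The agents run two separate copies of Algorithm 2, one on odd blocks and one on even blocks. Each copy's data are relayed while the other copy plays, so all agents hold the same state whenever a copy starts a block.

> **Algorithm 2** (ensemble; one copy)
>
> Initialize $w_k=0$ and $\pi_k=\sqrt{\kappa/T}/(4\nu_k)$ for $0\le k\le K$. In the copy's $s$-th block, do the following.
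> 1. Set $P_k=\pi_k\eta_k/\sum_l\pi_l\eta_l$ and $z=\sum_kP_kw_k$.
> 2. At iteration $t$, agent $i$ chooses $x_{i,t}=z+\delta u_{i,t}$. It independently draws an index $k_{i,t}$ with law $(P_k)$, and obtains $\hat\nabla f_{i,t}(z)$ and $\hat\nabla H_{i,t}(w_{k_{i,t}})$.
> 3. After relaying, form the block averages
> $$\hat G=\frac1{nL}\sum_{i,t}\hat\nabla f_{i,t}(z),\qquad \hat H_k=\frac1{nL}\sum_{i,t}1_{\{k_{i,t}=k\}}\hat\nabla H_{i,t}(w_k).$$
> 4. With $\ell_k=\langle\hat G,z-w_k\rangle$ and $V_k=\hat G+\frac{\nu_k}2(w_k-z)$, update
> $$\pi_k\leftarrow\pi_k(1+\eta_k\ell_k),\qquad w_k\leftarrow\mathcal P_{\mathbb X'}(w_k-\alpha_{k,s}V_k-\gamma\hat H_k).$$

### B. Performance Analysis

**Theorem 1.** Under Assumptions 1 and 2, let $R$ be a regret profile. For every $\mu\in[0,1]$ and every instance in $\mathcal C(\mu)$, Algorithm 1 satisfies
$$\mathbf E[\text{Net-Reg}]=\mathcal O(R(\mu)+\kappa\Lambda),\qquad \mathbf E[\text{Net-CCV}]=\mathcal O(\kappa\Lambda).$$

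See Appendix B for the proof.

**Theorem 2.** Under the same conditions, Algorithm 2 satisfies
$$\mathbf E[\text{Net-Reg}]=\mathcal O(R(\mu)),\qquad \mathbf E[\text{Net-CCV}]=\mathcal O(\kappa\Lambda).$$

See Appendix C for the proof.

**Remark 1.** Neither algorithm uses $\mu$, $x_s$ or $\varsigma$. Algorithm 1 needs the same number of queries and the same communication as [1]. Algorithm 2 also needs $n$, $B$, agent identifiers, and messages of $\mathcal O(n\log T)$ vectors. It queries the loss and the constraint at different points.

### C. A Matching Lower Bound

**Theorem 3.** There are absolute constants $c_1,C_1>0$ with the following property. Let $\mathbb X=\mathbb B^p$, $G_1=3$, $G_2=2$ and $\varsigma=1/2$. Let $R$ be a regret profile with
$$\Gamma:=\min\Big\{\Lambda,\sqrt{p/\log(2nT)}\Big\}\ge C_1.$$
In either feedback model, suppose that a possibly randomized algorithm has $\mathbf E[\text{Net-Reg}]\le R(\mu)$ on $\mathcal C(\mu)$ for every $\mu\in[0,1]$. Then, on some instance in $\mathcal C(1)$ with affine constraints,
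$$\mathbf E[\text{Net-CCV}]\ge c_1\kappa\Gamma.$$
This remains true if the agents share all information instantly, and each may make $T$ additional adaptive value and subgradient queries to its loss per iteration, before any disclosure of the current constraint function.

See Appendix D for the proof.

**Remark 2.** The hard losses are centered on a random walk. For each relevant time scale we construct a less curved *twin* instance, whose losses are flattened toward a future position of the walk. With constant probability, no query distinguishes the twin from the original. The regret guarantee on the twin forces the agents to stay near the walk, and constraints arriving at random times then cut off their decisions. Hiding random directions from an oracle is a classical technique [16], [17], and geometrically growing phases also appear in [12]. The twin construction is what converts a regret guarantee on one curvature class into violation on another.

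**Remark 3.** Theorems 2 and 3 match up to constants when $\Lambda$ exceeds a constant and $p\ge\Lambda^2\log(2nT)$. For logarithmic $\Lambda$, polylogarithmic dimension suffices. Some dimension condition is necessary: one first-order agent in the plane can have $\mathcal O(\sqrt T)$ regret and $\mathcal O(T^{1/3})$ violation [11]. We do not claim optimality for fixed $p$ as $T\to\infty$, or in the dependence on $\varsigma$ and the network. The absolute constants are not optimized.

## IV. EXAMPLES

The following corollaries are proved in Appendix E. Their lower bounds refer to the set and constants of Theorem 3. The first treats the case where only a lower bound $\mu_0$ on the curvature is known.

**Corollary 1.** Let $\mu_0\in[0,1]$.

(i) Algorithm 2 can achieve regret $\mathcal O(R_*(\mu))$ on $\mathcal C(\mu)$ for all $\mu\ge\mu_0$ simultaneously, with violation $\mathcal O(R_*(\mu_0))$. Algorithm 1 can achieve $\mathcal O(R_*(\mu_0))$ for both metrics on $\mathcal C(\mu_0)$.

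(ii) Let $A\ge1$ and $C_1\le R_*(\mu_0)/(2A\kappa)\le\sqrt{p/\log(2nT)}$. Every algorithm with regret at most $AR_*(\mu_0)$ on $\mathcal C(\mu_0)$ has violation at least $c_1R_*(\mu_0)/(2A)$ on some instance in $\mathcal C(1)$.

Thus the optimal violation on the most curved class has the order of the regret target on the least curved class. Taking $\mu_0=\mu$ shows that, for known $\mu$, the factors $\kappa$ and $1/\mu$ and the logarithm are all necessary. Taking $\mu_0=0$ shows that $\mathcal O(\sqrt{\kappa T})$ regret on convex losses forces $\Omega(\sqrt{\kappa T})$ violation on $1$-strongly convex losses.

The second corollary treats a positive but completely unknown $\mu$.

**Corollary 2.** (i) Let $1\le\omega(T)\to\infty$. Algorithm 2 can be tuned without $\mu$ so that its violation is $\mathcal O(\kappa\omega(T)\log T)$ and its regret on $\mathcal C(\mu)$ is $\mathcal O(\kappa\log(T)/\mu)$ as soon as $\omega(T)\ge1/\mu$.

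(ii) Fix $n$ and $A>0$, and let $p=\lceil\log^4T\rceil$. Suppose that, for all large $T$, an algorithm has violation at most $A\kappa\log T$ on $\mathcal C(1)$. Then for every fixed $\mu\in(0,1]$ with $4A\mu<c_1$, its worst-case regret on $\mathcal C(\mu)$ exceeds $T^{1-4A\mu/c_1}$ for all large $T$.

Hence an exactly logarithmic violation bound forces almost linear regret for small fixed $\mu$. Any unbounded extra factor restores logarithmic regret for every fixed $\mu>0$.

## V. CONCLUSIONS

We characterized, in high dimension and up to constants, the network cumulative constraint violation needed to meet a regret profile under Slater's condition. Not knowing the strong convexity parameter need not cost anything in the order of regret, but it has an unavoidable cost in violation. The sharp dependence on the Slater margin and on the network is left open.

## APPENDIX

### A. Useful Lemmas

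We use two standard facts [18]. Let $a$ be uniform on the unit sphere of $\mathbb R^d$, and let $F$ be $1$-Lipschitz. Then
$$\operatorname{Var}F(a)\le\frac1{d-1}\quad(d\ge2),\qquad \mathbf P\big(F(a)>\mathbf EF(a)+\varepsilon\big)\le e^{-d\varepsilon^2/4}\quad(d\ge4).\tag{3}$$
For $y\in\mathbb X$, write $\hat y=(1-\xi)y$.

**Lemma 1.** Fix an instance in $\mathcal C(\mu)$ and omit the indices $i,t$. For $w\in\mathbb X'$ and $y\in\mathbb X$,
$$\|\mathbf E\hat\nabla f(w)\|\le G_1,\quad \|\hat\nabla f(w)\|\le\kappa G_1,\quad \mathbf E\|\hat\nabla f(w)\|^2\le2\kappa G_1^2,\tag{4}$$
$$\langle\mathbf E\hat\nabla f(w),w-\hat y\rangle\ge f(w)-f(y)+\tfrac\mu2\|w-\hat y\|^2-\mathcal O(\xi),\tag{5}$$
$$\mathbf E\|\hat\nabla H(w)\|^2\le2\kappa G_2^2\,(h(w)+G_2\delta)^2.\tag{6}$$
If $g(y)\le-\sigma\mathbf 1$ with $\sigma\in\{0,\varsigma\}$, then also
$$\langle\mathbf E\hat\nabla H(w),w-\hat y\rangle\ge h(w)^2+\sigma h(w)-\mathcal O(\xi).\tag{7}$$

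*Proof.* The function $h$ is convex and $G_2$-Lipschitz. It vanishes at $x_s$, so $h\le G_2D$. For $x\in\mathbb X$, convexity gives
$$\langle\partial f(x),x-y\rangle\ge f(x)-f(y)+\tfrac\mu2\|x-y\|^2,$$
$$\langle\partial g(x)[g(x)]_+,x-y\rangle\ge\langle[g(x)]_+,g(x)+\sigma\mathbf 1\rangle\ge h(x)^2+\sigma h(x).$$
The second line is the use of Slater's condition found in [14]. With first-order feedback, take $x=w$ and use $\|y-\hat y\|\le D\xi$. The moment bounds are then immediate.

With two-point feedback, $w+\delta\mathbb B^p\subseteq\mathbb X$. The divergence theorem gives $\mathbf E\hat\nabla F(w)=\mathbf E\nabla F(x)$ for $x$ uniform in this ball, as in [2]. Since $\|x-w\|\le D\xi$, this yields (5), (7) and the first bound in (4). The second bound in (4) is the Lipschitz property.

If $F$ is $G$-Lipschitz, then $u\mapsto(F(w+\delta u)-F(w-\delta u))/(2\delta)$ is odd and $G$-Lipschitz. By (3), its second moment is at most $2G^2/p$; for $p=1$ this is immediate. Taking $F=f$ completes (4). Taking $F=h$ and factoring the difference of squares in $\hat\nabla H$ gives (6). ∎

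**Lemma 2.** Let $w\in\mathbb X'$, and let $J$ be a nonempty set of pairs $(i,t)$. Put
$$\hat H=\frac1{|J|}\sum_J\iota_{i,t}\hat\nabla H_{i,t}(w),\qquad \bar h=\frac1{|J|}\sum_Jh_{i,t},$$
where $\iota_{i,t}$ is Bernoulli with mean $P$ and independent of $u_{i,t}$. Let $V$ be a square-integrable random vector, and let $w^+=\mathcal P_{\mathbb X'}(w-\alpha V-\gamma\hat H)$. If $g_{i,t}(y)\le-\sigma\mathbf 1$ on $J$ with $\sigma\in\{0,\varsigma\}$, then
$$\mathbf E\|w^+-\hat y\|^2\le\|w-\hat y\|^2-2\alpha\langle\mathbf EV,w-\hat y\rangle+2\alpha^2\mathbf E\|V\|^2-2\gamma\sigma P\bar h(w)+\mathcal O(\xi).$$

*Proof.* Use nonexpansiveness of the projection and $\|\alpha V+\gamma\hat H\|^2\le2\alpha^2\|V\|^2+2\gamma^2\|\hat H\|^2$. Let $q=|J|^{-1}\sum_Jh_{i,t}(w)^2$. Jensen's inequality, (6) and the choice of $\gamma$ give $2\gamma^2\mathbf E\|\hat H\|^2\le\gamma Pq+\mathcal O(\xi)$. By (7),
$$-2\gamma\langle\mathbf E\hat H,w-\hat y\rangle\le-2\gamma P(q+\sigma\bar h(w))+\mathcal O(\xi).$$
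Adding these bounds proves the claim. ∎

**Lemma 3** (the consensus estimate in [1, Lemmas 3 and 5]). Under Assumption 2, any sequences with $z_{i,1}=0$ and $w_{i,t}=\sum_j[W_t]_{ij}z_{j,t}$ satisfy
$$\sum_{t=1}^T\sum_{i,j}\|w_{i,t}-w_{j,t}\|\le C\sum_{t=1}^T\sum_i\|z_{i,t+1}-w_{i,t}\|,$$
where $C$ depends only on $n,B,\underline w$.

**Lemma 4.** Let $a$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge4$. Let $o$, with $\|o\|\le1$, be determined by $q<d$ adaptively chosen linear measurements of $a$. Then
$$\mathbf P\big(\langle o,a\rangle>\sqrt{(q+1)/d}+\varepsilon\big)\le e^{-d\varepsilon^2/4}.$$

*Proof.* Successively orthonormalize the measurement vectors and $o$, inserting a new orthogonal vector whenever there is a linear dependence. Each resulting vector is determined by the coordinates of $a$ along the preceding ones. Given those coordinates, the remaining component of $a$ is uniform on a sphere in the orthogonal complement.

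Therefore the $q+1$ coordinates obtained have the same law as the first $q+1$ coordinates of $a$, and their norm bounds $\langle o,a\rangle$. The norm of the first $q+1$ coordinates is $1$-Lipschitz and has mean at most $\sqrt{(q+1)/d}$. Now apply (3). ∎

### B. Proof of Theorem 1

For $y\in\mathcal X_T$, let $Q_t=\sum_i\mathbf E\|w_{i,t}-\hat y\|^2\le nD^2$. Double stochasticity gives $Q_{t+1}\le\sum_i\mathbf E\|z_{i,t+1}-\hat y\|^2$. We apply Lemma 2 conditionally on the past, with $|J|=1$, $P=1$ and $V=\hat\nabla f_{i,t}(w_{i,t})$.

(i) *Violation.* Take $y=x_s$. By (4) and $\kappa\alpha(t)\le2$,
$$2\gamma\varsigma\sum_i\mathbf Eh_{i,t}(w_{i,t})\le Q_t-Q_{t+1}+\mathcal O(\alpha(t)+\xi).$$
Hence $\sum_{i,t}\mathbf Eh_{i,t}(w_{i,t})=\mathcal O(\kappa\Lambda)$. By (4) and (6),
$$\mathbf E\|z_{i,t+1}-w_{i,t}\|\le\sqrt{2\kappa}\,\big(G_1\alpha(t)+\gamma G_2(\mathbf Eh_{i,t}(w_{i,t})+G_2\delta)\big).$$
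Lemma 3 then gives
$$\sum_{t,i,j}\mathbf E\|w_{i,t}-w_{j,t}\|=\mathcal O(\sqrt\kappa\,\Lambda).\tag{8}$$
The violation bound follows from
$$\|[g_t(x_{i,t})]_+\|\le\sum_j\big(h_{j,t}(w_{j,t})+G_2\|w_{i,t}-w_{j,t}\|+G_2\delta\big).$$

(ii) *Regret.* Let $y$ be the optimal point of $\mathcal X_T$. Put $\beta_t=1/\alpha(t)\le2T$ and $\beta_0=0$. Apply Lemma 2 with $\sigma=0$, multiply by $\beta_t/2$, and sum. By (4) and (5),
$$\sum_{i,t}\mathbf E[f_{i,t}(w_{i,t})-f_{i,t}(y)]\le\frac12\sum_t(\beta_t-\beta_{t-1}-\mu)Q_t+\mathcal O(\kappa\Lambda).$$
The function $1/\alpha$ is a nonnegative infimum of affine functions, so the increments $\beta_t-\beta_{t-1}$ are nonincreasing. The positive coefficients on the right therefore occupy an initial segment $t\le t_0$. Their sum is $\beta_{t_0}-\mu t_0\le R(\mu)$.

The right-hand side is thus $\mathcal O(R(\mu)+\kappa\Lambda)$. By (8) and the Lipschitz property, the network regret obeys the same bound. ∎

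### C. Proof of Theorem 2

An incomplete final block contributes $\mathcal O(1)$ to each metric. We consider the complete blocks of one copy, and suppress the block index $s$ on its state.

(i) *Stepsize sums.* Put $\zeta_k=\nu_k\sqrt{T/\kappa}$. From $R_k\ge R_*(\nu_k)$ and $\log(1+\zeta)\ge\zeta/(1+\zeta)$, we get $\nu_kT/R_k\le\zeta_k(1+\zeta_k)$. Hence
$$\kappa\sum_{s\le T}\alpha_{k,s}\le\frac{2\kappa}{\nu_k}\log\Big(1+\frac{\nu_kT}{2R_k}\Big)\le\frac{4\kappa}{\nu_k}\log(1+\zeta_k)\le4R_k.\tag{9}$$

Since $R_K<\nu_KT$, we have $K+1\le1/\nu_K\le2\Lambda$. We also claim that
$$\sum_{k\le K}\sum_{s\le T}\alpha_{k,s}\le12\Lambda.\tag{10}$$
The pairs with $\nu_ks<R_k$ contribute at most $\sum_k1/\nu_k\le4\Lambda$. For fixed $s$, let $k'$ be the largest remaining index, if there is one. The remaining terms sum to at most $4/(\nu_{k'}s)$, and $\alpha(s)\ge1/(2\nu_{k'}s)$. Their total is therefore at most $8\Lambda$, which proves (10).

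(ii) *Violation.* Let $\bar h_s$ be the average of the $h_{i,t}$ over block $s$. By (4), conditionally on the state, $\|\mathbf EV_k\|=\mathcal O(1)$ and $\mathbf E\|V_k\|^2=\mathcal O(\kappa)$. Also, $\kappa\alpha_{k,s}\le2$. Lemma 2 with $y=x_s$ gives
$$2\gamma\varsigma\sum_s\mathbf E[P_k\bar h_s(w_k)]=\mathcal O\Big(1+\sum_s\alpha_{k,s}\Big).$$
Sum over $k$, and use (10) and the convexity bound $\bar h_s(z)\le\sum_kP_k\bar h_s(w_k)$. This yields $\sum_s\mathbf E\bar h_s(z)=\mathcal O(\kappa\Lambda)$. All decisions in the block are within $\delta$ of $z$, so the violation bound follows.

(iii) *Regret.* The inequality $R_*(\nu_K)<\nu_KT$ says that $\log(1+\zeta_K)<\zeta_K^2$, which implies $\zeta_K>1/2$. The initial weights $1/(4\zeta_k)$ therefore sum to at most one. Their sum never changes, because $\sum_k\pi_k\eta_k\ell_k=0$. They remain positive, because $|\eta_k\ell_k|\le1/2$ by (4).

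Each final weight is thus at most one. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\sum_s\ell_k\le\frac{\log(4\zeta_k)}{\eta_k}+\eta_k\sum_s\ell_k^2.$$
Since $4\zeta_k\le(1+\zeta_k)^2$, the first term is $\mathcal O(R_k)$. By (4) and the choice of $\eta_k$,
$$\sum_s\mathbf E\langle\hat G,z-w_k\rangle\le\mathcal O(R_k)+\frac{\nu_k}4\sum_s\mathbf E\|z-w_k\|^2.\tag{11}$$

Let $y$ be the optimal point of $\mathcal X_T$. Apply Lemma 2 with $\sigma=0$, divide by $2\alpha_{k,s}$, and telescope. By (9),
$$\sum_s\mathbf E\Big[\langle V_k,w_k-\hat y\rangle-\frac{\nu_k}4\|w_k-\hat y\|^2\Big]\le\mathcal O(R_k).$$
The expression in brackets equals $\langle\hat G,w_k-\hat y\rangle+\frac{\nu_k}4(\|w_k-z\|^2-\|z-\hat y\|^2)$. Add (11) and use (5). With $\bar f_s$ denoting the average loss in block $s$,
$$\sum_s\mathbf E[\bar f_s(z)-\bar f_s(y)]\le\mathcal O(R_k)+\Big(\frac{\nu_k}4-\frac\mu2\Big)\sum_s\mathbf E\|z-\hat y\|^2.$$

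Choose the largest $k\le K$ with $\nu_k\ge\mu$, so that $R_k\le R(\mu)$. If $\mu\ge\nu_k/2$, the last term is nonpositive. Otherwise $k=K$ and $R(\mu)\ge R_{K+1}\ge\nu_KT/2$, so the last term is $\mathcal O(R(\mu))$. Multiplying by $L$ and adding the two copies completes the proof. ∎

### D. Proof of Theorem 3

Take $C_1=1.2\cdot10^7$, and set
$$d=p-1,\qquad \Delta=10^4/\Gamma\le1/1200,\qquad \varepsilon=\Delta/1000,\qquad M=\lfloor1/(8\Delta^2)\rfloor.$$
Then $d\ge10^8$ and, by (2), $1/(16\Delta^2)\le M\le T$. Let $N=\lfloor10^{-8}d\rfloor$ for two-point feedback and $N=1$ for first-order feedback. In both cases $N\le\kappa$ and $N=\Omega(\kappa)$.

All losses below are defined on $\mathbb R^p$, and a subgradient query returns the subgradient of least norm. We extend the algorithm arbitrarily to histories on which it is undefined.

**(i) Time scales.** For $j\ge0$, define
$$T_j=2^{-j}T,\qquad s_j=4^{-j}T,\qquad b_j=s_j\alpha(s_j),\qquad S=\sum_{j\ge0}b_j.$$
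The function $\alpha(s)$ is nonincreasing and $s\alpha(s)$ is nondecreasing. Hence $b_j$ is nonincreasing, and $\Lambda\le\int_0^T\alpha(s)\,ds\le S\log4$. Together with (2), this gives
$$1/S\le\Delta/5000,\qquad b_j\le2^{1-j}\sqrt{T/\kappa},\qquad S\le4\sqrt{T/\kappa}.\tag{12}$$

Call $j$ *good* if $b_j\ge2^{-j}S/4$. The good indices contribute at least $S/2$ to $S$. For good $j$, the bound $b_j\le2s_j$ implies $T_j\ge S/8\ge1$. The set $I_j$ of integers in $(T_j/2,T_j]$ then satisfies $T_j/4\le|I_j|\le T_j$.

For good $j$, choose $\mu_j\in[0,1]$ with $R(\mu_j)+\mu_js_j\le2/\alpha(s_j)$. Then
$$\mu_j\le2/b_j,\qquad R(\mu_j)\le8T_j/S.\tag{13}$$

Define $\rho_t=Nb_j/(32S\Delta^2T_j)$ if $t\in I_j$ for a good $j$, and $\rho_t=0$ otherwise. By (12), $\rho_t\le Nb_jS/(32T_j)\le1$. Summing over the intervals, and using the monotonicity of $b_j$, gives
$$\sum_t\rho_t\le\frac N{32\Delta^2}\le\frac{NM}2,\qquad \sum_{t\le T_j}t\rho_t\le\frac{NT_jb_j}{16S\Delta^2}.\tag{14}$$

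**(ii) A random instance.** Let $e$ be the first coordinate vector. Draw $a_1,\dots,a_M$ uniformly from the unit sphere of $e^\perp$, and draw Bernoulli variables $\chi_t$ with means $\rho_t$, all independently. Set
$$y_k=2\Delta\sum_{l\le k}a_l,\qquad k(t)=\min\Big\{M,\Big\lfloor\frac1N\sum_{s<t}\chi_s\Big\rfloor\Big\},\qquad \varphi_\mu(x)=\|x\|+\frac{1-\mu}2\|x\|^2.$$
Every agent has the loss $f_t(x)=\varphi_0(x-y_{k(t)})$. If $\chi_t=1$ and $k(t)<M$, agent 1 has the constraint
$$g_{1,t}(x)=\Delta-\langle e+a_{k(t)+1},\,x-y_{k(t)}\rangle.\tag{15}$$
All other constraints are identically $-1$.

Let $\mathcal A$ be the event that
$$|\langle a_l,y_k-y_{k'}\rangle|\le\varepsilon\|y_k-y_{k'}\|\quad\text{for all }0\le k'<k\le M\text{ and }l\in[M]\setminus(k',k].$$
By independence and (3), $\mathbf P(\mathcal A^c)\le2M^3e^{-d\varepsilon^2/4}$. On $\mathcal A$, induction on $k$ gives
$$\|y_k-y_{k'}\|^2\le8\Delta^2(k-k')\le1,\tag{16}$$
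because each further step adds at most $4\Delta^2+4\Delta\varepsilon$. In particular, all $y_k$ lie in $\mathbb X$.

On $\mathcal A$, the constraint (15) satisfies
$$g_{1,t}(e)\le\Delta-1+\varepsilon\le-\tfrac12,\qquad g_{1,t}(y_k)\le\Delta-2\Delta+\varepsilon\le0\quad(k>k(t)).\tag{17}$$
The losses are $1$-strongly convex and $3$-Lipschitz on $\mathbb X$, and the constraints are $\sqrt2$-Lipschitz. Thus the instance belongs to $\mathcal C(1)$ on $\mathcal A$.

**(iii) Future steps are hidden.** Run the algorithm on this instance. Let $\mathcal B$ be the event that, at every iteration $t$, every decision and loss query $x$ satisfies
$$\langle x-y_{k(t)},\,y_k-y_{k(t)}\rangle\le\frac\Delta{500}\|x-y_{k(t)}\|\qquad\text{for all }k(t)\le k\le M.\tag{18}$$

Fix one such point $x$. Condition on all the $\chi_s$, on the algorithm's randomness, and on $a_1,\dots,a_{k(t)}$. There is nothing to prove if $k(t)=M$, so let $l=k(t)+1\le M$. Let $o$ be the unit vector along $x-y_{k(t)}$, or zero if $x=y_{k(t)}$.

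With two-point feedback, $o$ is determined by at most $2N$ adaptive linear measurements of $a_l$. With first-order feedback, it does not depend on $a_l$. In both cases it is independent of $a_{l+1},\dots,a_M$.

Apply Lemma 4 in $e^\perp$, and apply (3) to the direction of the rotationally invariant vector $y_k-y_l$. Each of the inequalities
$$\langle o,a_l\rangle\le\sqrt{(2N+1)/d}+\varepsilon,\qquad \langle o,y_k-y_l\rangle\le\varepsilon\|y_k-y_l\|\quad(l<k\le M)$$
fails with probability at most $e^{-d\varepsilon^2/4}$. The first right-hand side is at most $1/2000$. On $\mathcal A$, these inequalities imply (18), since $2\Delta/2000+\varepsilon=\Delta/500$.

There are at most $nT(T+3)$ points $x$, and $d\varepsilon^2/4\ge12\log(2nT)$. Therefore
$$\mathbf P(\mathcal A\cap\mathcal B)\ge1-6nT^3(2nT)^{-12}\ge3/4.\tag{19}$$

**(iv) The twin instance.** Fix a good $j$, and put
$$\mu=\mu_j,\qquad k_j=\min\{M,k(\lfloor T_j\rfloor)+1\},\qquad v=y_{k_j},\qquad \tau=\Delta/150.$$
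For $t\le T_j$, keep the constraints, write $y=y_{k(t)}$, and replace the loss by
$$\tilde f_t(x)=\min_{0\le\lambda\le1}\big\{\varphi_\mu\big(x-y-\lambda(v-y)\big)+\lambda\tau\big\}+\frac\mu2\|x-y\|^2.\tag{20}$$
For $t>T_j$, use the loss $\tilde f_t(x)=\varphi_0(x-v)$ and constraints identically $-1$.

Suppose that $\mathcal A$ holds. The expression in braces is jointly convex in $(x,\lambda)$, and it is $(3-2\mu)$-Lipschitz in $x\in\mathbb X$. So $\tilde f_t$ is $\mu$-strongly convex and $3$-Lipschitz on $\mathbb X$. By (17), the twin belongs to $\mathcal C(\mu)$, and $v$ is feasible for it.

For $t\le T_j$, taking $\lambda=0$ shows that $0\le\tilde f_t\le f_t$. Taking $\lambda=1$ and using (16) gives
$$\tilde f_t(v)\le\tau+4\mu\Delta^2(k_j-k(t)),\qquad k_j-k(t)\le2+\frac1N\sum_{t\le s\le T_j}\chi_s.$$
For $t>T_j$, we have $\tilde f_t\ge0=\tilde f_t(v)$. Hence, by (13) and (14),
$$\mathbf E\Big[1_{\mathcal A}\sum_{t=1}^T\tilde f_t(v)\Big]\le T_j\Big(\tau+8\Delta^2+\frac{\mu b_j}{4S}\Big)\le T_j\Big(\tau+8\Delta^2+\frac1{2S}\Big).\tag{21}$$

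We next show that, on $\mathcal A\cap\mathcal B$, the runs on the two instances with the same internal randomness coincide up to time $T_j$. Let $x\ne y$ be a loss query of the original run at a time $t\le T_j$. The gradient $\nabla\varphi_\mu(x-y)$ points along $x-y$ and has norm at most $3$. By (18), the derivative in $\lambda$ at zero of the expression in braces is
$$\tau-\langle\nabla\varphi_\mu(x-y),v-y\rangle\ge\frac\Delta{150}-\frac{3\Delta}{500}>0.$$
By convexity, $\lambda=0$ is optimal, so $\tilde f_t(x)=f_t(x)$. Since $\tilde f_t\le f_t$ everywhere, every subgradient of $\tilde f_t$ at $x$ is a subgradient of $f_t$, and therefore equals $\nabla f_t(x)$. At $x=y$, both functions have value zero and least-norm subgradient zero. The constraints are identical, so induction on the queries proves that the runs coincide.

Let $\psi_t=\frac1n\sum_i\|x_{i,t}-y_{k(t)}\|$ in the original run. The same argument applies to the decisions. Thus, on $\mathcal A\cap\mathcal B$, the agents' average twin loss at each $t\le T_j$ is at least $\psi_t$.

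For each realization of $(a_l)$ and $(\chi_t)$ in $\mathcal A$, the twin is a fixed instance in $\mathcal C(\mu_j)$, so the regret guarantee applies to it. Average that guarantee over these realizations. Nonnegativity of the twin losses, together with (12), (13) and (21), gives
$$\mathbf E\Big[1_{\mathcal A\cap\mathcal B}\sum_{t\in I_j}\psi_t\Big]\le T_j\Big(\tau+8\Delta^2+\frac9S\Big)\le\frac{T_j\Delta}{50}.\tag{22}$$

**(v) Violation on the original instance.** The constraint (15) is at least $\Delta-\sqrt2\|x-y_{k(t)}\|$. The variable $\chi_t$ is independent of the directions, of $k(t)$ and of the decisions at time $t$, taken jointly. Therefore
$$\mathbf E[1_{\mathcal A}\,\text{Net-CCV}]\ge\sum_t\rho_t\,\mathbf E\big[1_{\mathcal A\cap\{k(t)<M\}}[\Delta-\sqrt2\psi_t]_+\big].$$

Markov's inequality and (14) give $\mathbf P(k(t)=M)\le1/2$. Restrict the nonnegative integrand to $\mathcal B$ and use (19). Each expectation on the right is then at least $\Delta/4-\sqrt2\,\mathbf E[1_{\mathcal A\cap\mathcal B}\psi_t]$. By (22) and $|I_j|\ge T_j/4$,
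$$\mathbf E[1_{\mathcal A}\,\text{Net-CCV}]\ge\sum_{j\text{ good}}\frac{Nb_j}{32S\Delta}\Big(\frac1{16}-\frac{\sqrt2}{50}\Big)\ge\frac N{2048\,\Delta}\ge c_1\kappa\Gamma.$$
Some realization in $\mathcal A$ has at least this expected violation. It is a fixed instance in $\mathcal C(1)$. ∎

### E. Proofs of Corollaries 1 and 2

For $\bar R\ge1$ and $\mu\in[0,1]$, comparison with an integral gives
$$\sum_{t=1}^T\frac1{\bar R+\mu t}\ge\frac1{2\mu}\log\Big(1+\frac{\mu T}{\bar R}\Big),\tag{23}$$
with the limiting interpretation at $\mu=0$.

*Corollary 1(i).* Take $R=R_*$ on $[\mu_0,1]$ and $R=\infty$ elsewhere. Put $\zeta=\mu_0\sqrt{T/\kappa}$. If $\zeta\le1$, then (2) gives $\kappa\Lambda\le4\sqrt{\kappa T}\le8R_*(\mu_0)$. If $\zeta>1$, integrate $\alpha(s)\le\min\{2/\sqrt{\kappa s},1/(\mu_0s)\}$, splitting at $s=\kappa/\mu_0^2$. This gives $\Lambda\le(4+2\log\zeta)/\mu_0$. In both cases $\kappa\Lambda=\mathcal O(R_*(\mu_0))$, and Theorems 1 and 2 apply.

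*Corollary 1(ii).* Take $R=AR_*(\mu_0)$ on $[\mu_0,1]$ and $R=\infty$ elsewhere. Since $R_*(\mu_0)\le\sqrt{\kappa T}$, (23) gives $\Lambda\ge R_*(\mu_0)/(2A\kappa)\ge C_1$. In particular $R(1)<T$, so $R$ is a profile, and Theorem 3 applies.

*Corollary 2(i).* Apply Corollary 1(i) with $\mu_0=1/\omega(T)$.

*Corollary 2(ii).* Suppose that the regret on $\mathcal C(\mu)$ is at most $\bar R=T^{1-4A\mu/c_1}$ for arbitrarily large $T$. For large $T$ we have $R_*(\mu)\le\bar R<T$. So the function equal to $\bar R$ on $[\mu,1]$ and to $\infty$ elsewhere is a profile that the algorithm meets. By (23), $\Lambda\ge(3A/(2c_1))\log T$ for large $T$. The dimension term in $\Gamma$ grows as $\log^{3/2}T$. Theorem 3 therefore gives violation at least $\frac32A\kappa\log T$, a contradiction. ∎
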